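# THE NUMBER OF SUBGROUPS RETURNED BY FUSED MEDIAN REGRESSION WITH LOCAL LINEAR APPROXIMATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Median regression with a concave pairwise fusion penalty is usually justified by showing that the oracle estimator is one of its local minimizers. We study instead the estimator that the local linear approximation algorithm computes from a partly fused Lasso start. When the slope is held fixed, each iteration has a closed form. For normal or Student errors, possibly heteroscedastic, and memberships independent of bounded continuous covariates, we give an explicit range of tuning parameters in which the algorithm stops after two steps with the correct number of subgroups, with probability tending to one. Intercept gaps of $\bar\sigma(\theta\log n)^{1/2}$ with $8/13<\theta<8$ suffice for normal errors of largest scale $\bar\sigma$. Gaps of $n^\theta$ with $1/(13\nu+1)<\theta<1/(\nu+1)$ suffice for $t_\nu$ errors. No method can recover all memberships at these separations. The two lower constants are sharp: below them there are designs with three subgroups and no covariates on which the closed-form iterates fail for every deterministic tuning sequence.

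*Key words and phrases:* Concave fusion penalization, graph cut, local linear approximation, median regression, separation threshold.

## 1. Introduction

A population may contain subgroups with different locations even after adjustment for covariates, and the first question is often how many there are. Pairwise fusion addresses this question by giving each subject its own intercept and penalizing the differences between intercepts. Ma and Huang (2017) developed the approach for least squares. Zhang, Wang and Zhu (2019) considered the median regression model

$$
y_i=\alpha_{k_i}+\mathbf x_i^T\boldsymbol\beta+\varepsilon_i,\qquad i=1,\ldots,n, \tag{1.1}
$$

with unknown memberships $k_i\in\{1,\ldots,K\}$ and unknown $K$. They combined the $L_1$ loss with a concave penalty, and computed the fit by local linear approximation (LLA, Zou and Li (2008)) from a Lasso start. In their simulations, a few iterations usually gave the correct $K$, although some subjects were misclassified.

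The available theory does not explain this behavior. The two papers above, and recent extensions such as Xu, Li and Zheng (2026), show that the estimator based on the true memberships is a local minimizer. They do not show that an algorithm reaches it. The general LLA theory of Fan, Xue and Zou (2014) requires an initial value close to the truth in every penalized coordinate. When subgroups overlap, no such initial value is available. Radchenko and Mukherjee (2017) allow overlapping populations, but their analysis concerns the convex procedure with squared loss.

In this paper, we ask how many subgroups the algorithm of Zhang, Wang and Zhu (2019) returns. We obtain three results. First, we solve each iteration exactly for a given slope. The solution shows that the Lasso start is a rank regression followed by Winsorization of the residuals. Second, for normal and Student errors and memberships independent of the covariates, we find a range of tuning parameters in which the algorithm identifies $K$ despite overlap. For $t_3$ errors, intercept gaps growing slightly faster than $n^{1/40}$, by a power of $n$, are enough, whereas recovering all memberships requires gaps of order at least $n^{1/3}$. Third, in the model without covariates, we show that both ends of the range have the correct exponent. Larger tuning parameters merge subgroups. Smaller ones create polynomially many spurious groups, which no later iteration removes. To our knowledge, these are the first results on the partition computed by this algorithm.

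Several ingredients have antecedents. The level set analysis of total variation with an $L_1$ loss is due to Chan and Esedoḡlu (2005). Chiquet, Gutierrez and Rigaill (2017) proved that distance-decreasing fusion weights preserve order under squared loss. García Trillos et al. (2016) and Müller and Penrose (2020) obtained first-order limits for cuts of random geometric graphs. Our threshold depends on a finer quantity, the gap between the smallest cut and its competitors.

Section 2 describes the algorithm and its closed form. Section 3 states the conditions and the main theorems, and Section 4 applies them to three examples. The proofs are in the Supplementary Materials below.

## 2. The Method

### 2.1. Penalized estimator

The objective of Zhang, Wang and Zhu (2019) is

$$
n^{-1}\sum_i|y_i-\mu_i-\mathbf x_i^T\mathbf b|+\sum_{i<j}p_\lambda(|\mu_i-\mu_j|).
$$

Write $p_\lambda'(s)=\lambda\omega(s/\lambda)$. For the SCAD penalty (Fan and Li (2001)), $\omega(s)=\min\{1,(a-s)_+/(a-1)\}$ with fixed $a>2$. For the MCP (Zhang (2010)), $\omega(s)=(1-s/a)_+$ with fixed $a>1$. After multiplication by $n$, the $t$th iterate $(\boldsymbol\mu^{(t)},\boldsymbol\beta^{(t)})$ is a minimizer over $(\boldsymbol\mu,\mathbf b)$ of

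$$
\sum_{i=1}^n|y_i-\mu_i-\mathbf x_i^T\mathbf b|+\sum_{i<j}w_{ij}|\mu_i-\mu_j|. \tag{2.1}
$$

The Lasso start, $t=0$, uses $w_{ij}=n\lambda^*$. For $t\ge1$,

$$
w_{ij}=np_\lambda'\big(|\mu_i^{(t-1)}-\mu_j^{(t-1)}|\big).
$$

Subjects with equal fitted intercepts form an estimated group, and $\widehat K^{(t)}$ is the number of such groups. All exponents below refer to this normalization of the objective.

### 2.2. Exact form of the algorithm

**Local linear approximation.** Fix $\mathbf b$, and label the subjects so that the residuals $r_i=y_i-\mathbf x_i^T\mathbf b$ are nondecreasing. Call nonnegative weights *ordered* if $w_{ij}\le w_{i'j'}$ whenever $i\le i'<j'\le j$. Constant weights are ordered, and so are LLA weights computed from a nondecreasing vector. With $w_{ji}=w_{ij}$, define the cut weights

$$
W(A)=\sum_{i\in A,\ j\notin A}w_{ij},\qquad W_l=W(\{1,\ldots,l\}),\quad 0\le l\le n.
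$$

Let $\psi(j)$ be the smallest minimizer of $W_l+|l-j|$ over $0\le l\le n$.

**Proposition 1.** *For fixed $\mathbf b$ and ordered weights, $\boldsymbol\mu$ minimizes (2.1) if and only if it is nondecreasing and, for every real $s$, the number $\#\{i:\mu_i\le s\}$ minimizes $W_l+|l-\#\{i:r_i\le s\}|$ over $l$. One minimizer is*

$$
\mu_i=r_{\min\{j:\ \psi(j)\ge i\}},\qquad i=1,\ldots,n. \tag{2.2}
$$

Since $\omega$ is piecewise linear, running sums give all the increments $W_l-W_{l-1}$. A forward and a backward pass then give $\psi$. Without covariates, an iteration therefore takes $O(n)$ operations after one initial sort, and the linear program with $n(n-1)/2$ penalty terms is not needed.

**Initial values.** For constant weights, the slope can also be described.

**Corollary 1.** *Suppose that $(n-m+1)^{-1}<n\lambda^*<(n-m)^{-1}$ for an integer $1\le m\le n/2$. Then $\boldsymbol\beta^{(0)}$ minimizes*

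$$
D(\mathbf b)=\sum_{j=1}^{n-1}\tau_j\{r_{j+1}(\mathbf b)-r_j(\mathbf b)\},\qquad \tau_j=\min\{j,\ n-j,\ n\lambda^*j(n-j)\},
$$

*and $\boldsymbol\mu^{(0)}$ is obtained by truncating the resulting residuals to $[r_m,r_{n-m+1}]$.*

The function $D$ is a rank dispersion in the sense of Jaeckel (1972). The same calculation shows that the start leaves the residuals unchanged if $n\lambda^*<1/(n-1)$, and fuses all of them if $n\lambda^*>2/n$. A partly fused start thus requires $\lambda^*$ of order $n^{-2}$.

## 3. Asymptotic Properties

Let $\alpha_1<\cdots<\alpha_K$ with $K\ge2$, and put $\Delta_k=\alpha_{k+1}-\alpha_k$. The intercepts may vary with $n$, and the rest of the model is fixed. The tuning parameters are deterministic. We use the following conditions.

**C1.** The errors are $\varepsilon_i=\sigma(\mathbf x_i)e_i$, where $\sigma(\cdot)$ is bounded away from zero and infinity. The triples $(k_i,\mathbf x_i,e_i)$ are i.i.d. with mutually independent components, and $P(k_i=k)=\pi_k>0$. Either $\mathbf x_i\in\mathbb R^p$ is bounded and has a Lebesgue density, or $p=0$.

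**C2.** The variable $e_i$ is standard normal, or is $t_\nu$ for some $\nu>0$.

**C3.** The parameter $\lambda^*$ is as in Corollary 1, with $m/n\to\gamma\in(0,\min(\pi_1,\pi_K))$.

Let $\bar\sigma$ be the essential supremum of $\sigma(\mathbf x_i)$, and define

$$
(v_k,\ell_k)=\begin{cases}\big(\exp\{-\Delta_k^2/(8\bar\sigma^2)\},\ 1\big)&\text{for normal errors},\\ \big(\Delta_k^{-\nu-1},\ \Delta_k\big)&\text{for } t_\nu \text{ errors},\end{cases}\qquad q_k=v_k\ell_k .
$$

**C4.** For some $\xi>0$, $nv_k\ge n^\xi$ for all $k<K$.

Up to factors $n^{o(1)}$, the numbers $v_k$, $\ell_k$ and $q_k$ are the height, width and mass of the density valley between subgroups $k$ and $k+1$. Conditions C1 and C2 allow heteroscedasticity and errors with no mean. They do not allow memberships that depend on the covariates. Condition C3 says that the start Winsorizes a part of each outer subgroup.

Condition C4 says that the subgroups overlap. The Bayes rule, with all parameters known, misclassifies a subject with probability at least $\min(\pi_k,\pi_{k+1})P(|\varepsilon_i|>\Delta_k/2)=n^{o(1)}q_k$. Under C4, every method therefore recovers the true partition with probability tending to zero.

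The relevant tuning scales are

$$
\lambda_k^-=\frac{\max\{1,(nv_kq_k)^{4/11}\}}{nv_k},\qquad \lambda_k^+=(nv_k)^{-2/3}. \tag{3.1}
$$

**Theorem 1.** *Suppose that C1–C4 hold, that $\min_k\Delta_k\to\infty$, and that for some $\zeta>0$,*

$$
n^{\zeta}\lambda_k^-\le\lambda\le n^{-\zeta}\lambda_k^+,\qquad k=1,\ldots,K-1.
$$

*With probability tending to one, the following hold for every choice of minimizers in (2.1).*

*(i) All iterates with $t\ge1$ give the same partition, and it has exactly $K$ groups.*

*(ii) All iterates with $t\ge2$ use the same weights, and are unpenalized median regression fits on this partition.*

*(iii) The proportion of misclassified subjects is at most $n^{o(1)}\max_kq_k$.*

*Moreover, this proportion and the errors of the estimated intercepts and slope converge to zero in probability.*

The next theorem shows that the range cannot be widened by a power of $n$, even when there is no slope to estimate.

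**Theorem 2.** *Suppose that C1–C4 hold with $p=0$, and that the iterates are computed by (2.2). There are positive constants $\Delta_0,c_0,C_0$, not depending on the intercepts, with the following properties when $\min_k\Delta_k\ge\Delta_0$. Each conclusion holds simultaneously for all $t\ge1$, with probability tending to one.*

*(i) If $\lambda\ge C_0\lambda_k^+$, then one estimated group contains more than half of subgroup $k$ and more than half of subgroup $k+1$. If this holds for every $k$, then $\widehat K^{(t)}=1$.*

*(ii) If $\lambda\le\min(c_0\lambda_k^+,n^{-\zeta}\lambda_k^-)$ for some $k$ and $\zeta>0$, then $\widehat K^{(t)}\ge n^{\zeta'}$ for some $\zeta'>0$.*

**Remark 1.** The exponents have an informal explanation. In a valley, an interval of length $\lambda$ holds about $M=n\lambda v$ observations, and a cut costs about $n\lambda M^2$. The loss can pay for the cut only if $\lambda M^2$ is bounded, which gives $\lambda^+$. The cost fluctuates by about $n\lambda M^{3/2}$. Since the valley is quadratic, nearly optimal cuts are spread over about $nqM^{-1/4}$ observations. By Proposition 1, moving a cut past one observation costs one unit. The best cut therefore eliminates its competitors when $n\lambda M^{3/2}\gg nqM^{-1/4}$, which gives the exponent $4/11$. The two requirements are compatible when $nvq^{12}\ll1$.

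## 4. Examples

Call a tuning sequence *consistent* if the output has $K$ groups with probability tending to one and its misclassified proportion tends to zero in probability.

**Example 1 (normal errors).** Let $\Delta_k=\{1+o(1)\}\bar\sigma(\theta\log n)^{1/2}$ for all $k$, where $0<\theta<8$. Put $\theta^*=8/13$.

**Example 2 (heavy-tailed errors).** For $t_\nu$ errors, let $\Delta_k=n^{\theta+o(1)}$ for all $k$, where $0<\theta<1/(\nu+1)$. Put $\theta^*=1/(13\nu+1)$.

**Corollary 2.** *Assume C1–C3 in Example 1 or 2.*

*(i) If $\theta>\theta^*$, then $\lambda=n^{-b}$ is consistent for all $b$ in a nonempty open interval.*

*(ii) If $\theta<\theta^*$, $p=0$ and (2.2) is used, then a consistent sequence must eventually satisfy $c_0\lambda_k^+<\lambda<C_0\lambda_k^+$ for every $k$. For each such $\theta$ there is a design with $K=3$ for which no sequence is consistent, whatever the number $t\ge1$ of iterations.*

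*Proof.* By (3.1), $\lambda_k^+/\lambda_k^-=\min\{(nv_k)^{1/3},(nv_kq_k^{12})^{-1/33}\}$. In both examples, C4 holds and $nv_kq_k^{12}=n^{1-\theta/\theta^*+o(1)}$. Theorem 1 gives (i), and Theorem 2, applied along subsequences, gives the first claim of (ii). For the second claim, take $\Delta_2=\Delta_1+1$ in Example 1 and $\Delta_2=\Delta_1\log n$ in Example 2. Then $\lambda_2^+/\lambda_1^+\to\infty$, so the two necessary ranges are eventually disjoint. ∎

**Example 3 (fixed separation).** Let $p=0$, and let the gaps be fixed and at least $\Delta_0$. Then $\lambda_k^+$ has order $n^{-2/3}$ and $\lambda_k^-$ has the larger order $n^{-7/11}$. Under C1–C3, the iterates (2.2) have polynomially many groups when $n^{2/3}\lambda$ is small, and one group when it is large. By comparison, Theorem 1 of Zhang, Wang and Zhu (2019) makes the oracle estimator a local minimizer throughout $n^{-2}\ll\lambda\ll1$.

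**Remark 2.** The theorems do not describe the transitions at $\lambda=n^{o(1)}\lambda_k^\pm$ completely. They also do not cover a data-driven choice of $\lambda$.

## Supplementary Materials

Throughout, $c$ and $C$ are positive constants whose values may change, and $n$ is large. Write $\operatorname{pen}(\boldsymbol\mu)=\sum_{i<j}w_{ij}|\mu_i-\mu_j|$.

### S1. Finite-sample results

**Lemma 1.** *Let the weights be ordered and $\mathbf r$ nondecreasing. Let $\bar{\boldsymbol\mu}$ be the least squares isotonic regression of a vector $\boldsymbol\mu$, and call its level sets blocks. Then $\sum_i|r_i-\bar\mu_i|\le\sum_i|r_i-\mu_i|$ and*

$$
\operatorname{pen}(\bar{\boldsymbol\mu})\le\operatorname{pen}(\boldsymbol\mu)-\sum_{i<j\text{ in the same block}}w_{ij}|\mu_i-\mu_j|.
$$

*Proof.* On a block $B$, the differences $\mu_i-\bar\mu_i$ sum to zero and have nonnegative initial partial sums. Hence $\sum_{i\in B}g_i(\mu_i-\bar\mu_i)\le0$ for every sequence $g$ that is nondecreasing on $B$. Taking $g_i=\operatorname{sign}(r_i-\bar\mu_i)$ gives

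$$
\sum_B|r_i-\mu_i|\ge\sum_Bg_i(r_i-\mu_i)\ge\sum_B|r_i-\bar\mu_i|.
$$

If $B$ precedes $B'$, then $w_{ij}$ is nondecreasing in $i\in B$ and nonincreasing in $j\in B'$. The same property gives

$$
\sum_{B\times B'}w_{ij}(\mu_j-\mu_i)\ge\sum_{B\times B'}w_{ij}(\bar\mu_j-\bar\mu_i).
$$

Summing over pairs of blocks completes the proof. ∎

**Proof of Proposition 1.** Suppose that a minimizer has $\mu_j>\mu_{j+1}$. Then $j$ and $j+1$ are in one block, and Lemma 1 forces $w_{j,j+1}=0$. Since the weights are ordered, $W_j=0$ and the problem separates at $j$. Truncating the left part from above at $r_j$ and the right part from below at $r_{j+1}$ then strictly lowers the objective, a contradiction.

For nondecreasing $\boldsymbol\mu$, put $l(s)=\#\{i:\mu_i\le s\}$ and $j(s)=\#\{i:r_i\le s\}$. The objective equals

$$
\int\{W_{l(s)}+|l(s)-j(s)|\}\,ds .
$$

For $l'<l$ and $j<j'$, we have $|l'-j|+|l-j'|\le|l-j|+|l'-j'|$, so $\psi$ is nondecreasing. Also $\psi(0)=0$ and $\psi(n)=n$. The vector (2.2) has $l(s)=\psi(j(s))$ and minimizes the integrand everywhere. Every minimizer must do the same, because $l(\cdot)$ and $j(\cdot)$ are right-continuous step functions. ∎

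**Proof of Corollary 1.** The function $W_l=n\lambda^*l(n-l)$ is strictly concave, so $W_l+|l-j|$ is minimized only in $\{0,j,n\}$. The minimum is $\tau_j$. The unique minimizer is $0$ for $j<m$, is $j$ for $m\le j\le n-m$, and is $n$ otherwise. Now apply Proposition 1. ∎

With covariates, the order of the residuals can change between iterations. We handle this through a property that depends only on the weights. Call a set $A$ *stable* if

$$
W(A)\le W(A')+|A\triangle A'|\quad\text{for all }A'.
$$

Complements of stable sets are stable.

**Lemma 2.** *(a) For every minimizer of (2.1) and every $s$, the set $\{i:\mu_i>s\}$ is stable.*

*(b) Let the weights be ordered, let $1\le j_0\le j\le j_1<n$, and put $A_*=\{1,\ldots,j\}$. Suppose that*

$$
W_l>W_j+|l-j|\quad\text{for all }l\in[j_0,j_1],\ l\ne j. \tag{S.1}
$$

*Then $W(S)>W(A_*)+|S\triangle A_*|$ whenever $\{1,\ldots,j_0\}\subseteq S\subseteq\{1,\ldots,j_1\}$ and $S\ne A_*$.*

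*Proof.* (a) Call the set $A$. For small $h>0$, replacing $\boldsymbol\mu$ by $\boldsymbol\mu-h1_A+h1_{A'}$ changes the objective by at most $h\{W(A')-W(A)+|A\triangle A'|\}$.

(b) There is $\vartheta>1$ with $W_l\ge W_j+\vartheta|l-j|$ on $[j_0,j_1]$. Apply Lemma 1 to $\boldsymbol\mu=1-1_S$. The increments $\bar\mu_{l+1}-\bar\mu_l$ form a probability distribution on $[j_0,j_1]$ with mean $|S|$. Therefore

$$
W(S)\ge\sum_l(\bar\mu_{l+1}-\bar\mu_l)W_l\ge W_j+\vartheta\big||S|-j\big|.
$$

Apply this bound to $S\cap A_*$ and $S\cup A_*$. Submodularity of cuts then gives

$$
W(S)+W(A_*)\ge W(S\cap A_*)+W(S\cup A_*)\ge2W_j+\vartheta|S\triangle A_*|.\qquad∎
$$

### S2. The initial residuals

From now on, $r_1\le\cdots\le r_n$ are the residuals at $\boldsymbol\beta^{(0)}$, and $\boldsymbol\delta=\boldsymbol\beta^{(0)}-\boldsymbol\beta$. Let $\mathcal O$ record the ordering of the subjects, including ties. Let $f(\cdot\mid\mathbf x)$ be the conditional density of $\alpha_{k_i}+\varepsilon_i$, and let $\mathbf X$ be the design matrix.

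We use the convexity lemma of Pollard (1991): random convex functions that converge pointwise in probability to a deterministic finite function converge uniformly on compact sets in probability.

**Lemma 3.** *Assume C1–C3.*

*(a) Almost surely, $\boldsymbol\beta^{(0)}$ is unique and there are $n-p$ distinct residuals. Given $(\mathbf X,\boldsymbol\delta,\mathcal O)$, their increasing values have a density proportional to $\prod_{i=1}^nf(r_i+\mathbf x_i^T\boldsymbol\delta\mid\mathbf x_i)$.*

*(b) If $\min_k\Delta_k\to\infty$, then $P(\|\boldsymbol\delta\|\le B_0)\to1$ for some constant $B_0$.*

*Proof.* Both claims are immediate for $p=0$. Otherwise put $\varphi_j=\tau_{j-1}-\tau_j$, with $\tau_0=\tau_n=0$. These scores are nondecreasing, sum to zero, and are bounded by one in absolute value. Thus $D(\mathbf b)$ is the largest inner product of $\mathbf y-\mathbf X\mathbf b$ with a permutation of $\boldsymbol\varphi$.

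(a) A slope with residual ordering $\mathcal O$ is optimal exactly when $\mathbf X^T\mathbf g=0$ for some convex combination $\mathbf g$ of the score permutations compatible with $\mathcal O$. This condition depends only on $(\mathbf X,\mathcal O)$.

Let $\mathcal L$ be the space of vectors constant on the tie classes of $\mathcal O$, and let $d$ be its codimension. The vector $\mathbf g$ lies in the span of $\mathcal L^\perp$ and one compatible permutation. It is nonzero because $D>0$ almost surely. Almost surely, $\mathbf X^T$ is injective on each of finitely many fixed subspaces of dimension at most $p$, so $d\ge p$. If $d>p$, then $\mathbf y\in\operatorname{col}(\mathbf X)+\mathcal L$ has probability zero.

Hence $d=p$, and almost surely $\mathbb R^n=\operatorname{col}(\mathbf X)\oplus\mathcal L$. The set of minimizers is therefore finite and convex, so it is a point. For each optimal ordering, $\mathbf y$ is an invertible linear function of the slope and the distinct residuals. A change of variables gives the density.

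(b) The scores converge to the nondecreasing function

$$
\varphi(u)=-\frac{d}{du}\min\Big\{u,\ 1-u,\ \frac{u(1-u)}{1-\gamma}\Big\}
$$

away from its two jumps. Put $\bar\varphi(u)=\sum_k\pi_k\varphi(\pi_1+\cdots+\pi_{k-1}+\pi_ku)$. This function is bounded, nondecreasing and nonconstant on $(0,1)$, with integral zero. Let $H_{\mathbf d}$ be the distribution function of $\varepsilon-\mathbf x^T\mathbf d$.

Since the gaps diverge, the normalized rank at slope $\boldsymbol\beta+\mathbf d$ of a subject in subgroup $k$ is $\pi_1+\cdots+\pi_{k-1}+\pi_kH_{\mathbf d}(\varepsilon_i-\mathbf x_i^T\mathbf d)+o_p(1)$. Integrating the derivative of $D$ along a segment gives, for fixed $\mathbf d$,

$$
\frac{D(\boldsymbol\beta+\mathbf d)-D(\boldsymbol\beta)}n\ \xrightarrow{p}\ \Psi(\mathbf d)=-\int_0^1E\big[\bar\varphi\{H_{s\mathbf d}(\varepsilon-s\mathbf x^T\mathbf d)\}\,\mathbf x^T\mathbf d\big]\,ds .
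$$

For $\mathbf d\ne0$, let $U$ be the probability integral transform of $-\mathbf x^T\mathbf d$. As $s\to\infty$, the derivative of $\Psi(s\mathbf d)$ tends to $\operatorname{cov}\{\bar\varphi(U),-\mathbf x^T\mathbf d\}>0$. The convex function $\Psi$ thus tends to infinity along every ray, and is positive on some sphere about zero. The convexity lemma gives the claim. ∎

For a fixed $\boldsymbol\delta$, let $f$ denote the density of $y-\mathbf x^T(\boldsymbol\beta+\boldsymbol\delta)$.

**Lemma 4.** *Assume C1, C2 and C4. For every sufficiently large constant $T$ there is $\Delta_0$ such that the following hold, uniformly in $\|\boldsymbol\delta\|\le B_0$, when $\min_k\Delta_k\ge\Delta_0$. Put $I_k=[\alpha_k+T,\alpha_{k+1}-T]$, and let $v=f(z)$ be the minimum of $f$ on $I_k$.*

*(a) We have $f\ge c>3v$ within distance $T+2$ of every intercept.*

*(b) On $I_k$, $f$ is convex and $f(s)\ge v\{1+c(s-z)^2/\ell_k^2\}$.*

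*(c) Within a bounded distance of $[\alpha_1,\alpha_K]$, the logarithmic derivatives of $f$ and $f(\cdot\mid\mathbf x)$ are $O(\sqrt{\log n})$.*

*(d) We have $v=n^{o(1)}v_k$, and $v\to0$ if $\Delta_k\to\infty$.*

*(e) If $p=0$, then $v\asymp v_k$, and $f(s)\le v\{1+C(\log n)(s-z)^2/\ell_k^2\}$ for $|s-z|\le\ell_k/\log n$.*

*Proof.* The density $f$ is a mixture of copies of the density $g$ of $e_i$. Their centers are within a bounded distance of the intercepts, and their scales are bounded above and below. This gives $f\ge c$ in (a).

For the normal density, $g''(s)=(s^2-1)g(s)$. For the $t_\nu$ density, $g(s)\asymp|s|^{-\nu-1}$ and $g''(s)\asymp|s|^{-\nu-3}$ in the tails. For large $T$, every component is therefore convex on $I_k$, and $f''\ge cf/\ell_k^2$ there.

Evaluating $f$ at the midpoint, and bounding it below by the nearest subgroup, gives $v\asymp v_k$ for Student errors or when $p=0$. For normal errors it gives $\log v=-\{1+o(1)\}\Delta_k^2/(8\bar\sigma^2)$ as $\Delta_k\to\infty$. For the lower bound here, restrict to covariates with $\sigma(\mathbf x)$ close to $\bar\sigma$. In the normal case, C4 implies $\Delta_k^2=O(\log n)$. This proves (a) and (d). The minimum is interior, so (b) follows.

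Part (c) holds for each component, and hence for their mixtures. For (e), use (c) and $f''\le C(\log n)f$ in the normal case. In the Student case, $z$ is at least $c\Delta_k$ from every intercept, so $f''\le Cv/\Delta_k^2$ on the stated interval. ∎

Let $N(J)$ count the residuals in an interval $J$. The sets $\{(\mathbf x,y):y-\mathbf x^T\mathbf b\in J\}$ form a Vapnik–Chervonenkis class. The relative deviation inequality for such classes (Boucheron, Bousquet and Lugosi (2005), Theorem 5.1) implies that, with probability tending to one,

$$
\Big|N(J)-n\int_Jf\Big|\le C\Big\{\Big(n\log n\int_Jf\Big)^{1/2}+\log n\Big\}\quad\text{for all }J. \tag{S.2}
$$

The bound holds for all slopes simultaneously, so it applies at $\boldsymbol\beta^{(0)}$. Let $\mathcal G$ be the event that (S.2) holds at this slope and $\|\boldsymbol\delta\|\le B_0$. By C3, we can fix $T$ so large that, on $\mathcal G$,

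$$
|r_m-\alpha_1|\le T-1,\qquad|r_{n-m+1}-\alpha_K|\le T-1.
$$

We also require $P(|\varepsilon_i|\le T)>1/2$. Winsorization then has no effect within distance one of any $I_k$.

Fix a valley $k$. Write $\ell=\ell_k$ and $V=\{j:r_j\in I_k\}$, and define

$$
M=n\lambda v,\qquad \rho=\lambda M^2,\qquad q=v\ell,\qquad \eta=\Big(\frac{\log n}M\Big)^{1/2},\qquad \Gamma=\frac{\rho}{qM^{1/4}}=\frac{M^{11/4}}{nvq}.
$$

Suppose that $\rho=O(1)$ and $M\ge c\log n$. Then $\lambda\sqrt{\log n}=o(\eta)$. Take $s\in[\alpha_k-T,\alpha_{k+1}+T]$ and an interval $J$ within distance $O(\lambda)$ of $s$. On $\mathcal G$, Lemma 4(c) gives

$$
N(J)=n\lambda f(s)\{|J|/\lambda+O(\eta)\}. \tag{S.3}
$$

Since $\omega$ is monotone and vanishes beyond $a$, integration by parts in each variable yields, for $r_j$ in the same range as $s$,

$$
n\lambda\sum_{i\le j<i'}\omega\Big(\frac{r_{i'}-r_i}\lambda\Big)=\kappa n\rho\Big\{\frac{f(r_j)}v\Big\}^2\{1+O(\eta)\},\qquad\kappa=\int_0^as\,\omega(s)\,ds. \tag{S.4}
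$$

For $j\in V$, the left side is the first-step cut weight $W_j$.

### S3. Proof of Theorem 1

By Lemmas 3 and 4, $P(\mathcal G)\to1$. For some $\zeta_1>0$, every valley satisfies, on $\mathcal G$,

$$
M\ge n^{\zeta_1},\qquad\rho\le n^{-\zeta_1},\qquad\Gamma\ge n^{\zeta_1},\qquad v=o(1).
$$

The main step is to show that the smallest cut in a valley is isolated in the sense of (S.1). We perturb the residuals in a way that favors this cut and changes the likelihood by a bounded factor. The device is related to the isolation lemma of Mulmuley, Vazirani and Vazirani (1987) and the perturbation method of Chatterjee (2019).

**Lemma 5.** *Let $S$ have density $g$, let $0<2d\le h$, and let $E,F$ be Borel sets. Suppose that, for every $s\in E$, we have $(s+d,s+h]\subseteq F\setminus E$ and $g\ge cg(s)$ on $[s,s+h]$. Then $P(S\in E)\le C(d/h)P(S\in F)$.*

*Proof.* The translates $E+2id$, $1\le i\le\lfloor h/(2d)\rfloor$, are disjoint subsets of $F$. Each has probability at least $cP(S\in E)$. ∎

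**Lemma 6.** *With probability tending to one, a minimizer $j^*$ of $W_j$ over $V$ satisfies $f(r_{j^*})\le2v$, $W_{j^*}=O(n\rho)$, and $W_l>W_{j^*}+|l-j^*|$ for all $l\in V\setminus\{j^*\}$.*

*Proof. Step 1: localization.* Work on $\mathcal G$. Let $\Phi=\{s\in I_k:f(s)\le v(1+C_1\eta)\}$ for a large constant $C_1$. By Lemma 4(b), $\Phi$ is an interval of length at most $C\ell\sqrt\eta$. Some residual lies within $\lambda$ of $z$, so (S.4) gives $W_{j^*}\le\kappa n\rho(1+C\eta)$.

Let $l\in V$ with $r_l\notin\Phi$, and put $R=f(r_l)/v$. For large $C_1$, (S.4) and Lemma 4(b) give

$$
W_l-W_{j^*}\ge cn\rho R(R-1),\qquad R-1\ge c\sqrt\eta\,\big(|r_l-z|/\ell+\sqrt\eta\big).
$$

In particular, $r_{j^*}\in\Phi$. Convexity of $f$ and (S.2) give $|l-j^*|\le CnvR(|r_l-z|+\ell\sqrt\eta)$. Therefore

$$
\frac{W_l-W_{j^*}}{|l-j^*|}\ge\frac{c\rho\sqrt\eta}q\ge c\Gamma>1 .
$$

It remains to consider $r_l\in\Phi$, for which $|l-j^*|\le D_1:=Cnq\sqrt\eta$.

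*Step 2: the perturbation.* Condition on $(\mathbf X,\boldsymbol\delta,\mathcal O)$ with $\|\boldsymbol\delta\|\le B_0$, and put $L=\lceil3aM\rceil$. Call $r_{j+1}-r_j$ spacing $j$, and say that a pair $i<i'$ *spans* $j$ if $i\le j<i'$. On $\mathcal G$, (S.3) shows that a run of $l=O(L)$ spacings, within $O(L)$ indices of a residual in $\Phi$, has length $\lambda\{l/M+O(\eta)\}$. In particular, $L$ such spacings have total length greater than $2a\lambda$.

Take a run $\mathcal S$ of spacings and a later run $\mathcal C$, both inside a stretch of $O(L)$ indices. Let $S$ be the length of $\mathcal S$, and let $\Lambda$ be their combined length. Condition further on $r_1$, on $\Lambda$, on all other spacings, and on the proportions of the spacings within each run. Increasing $S$ stretches $\mathcal S$ and compresses $\mathcal C$. By Lemma 3(a), the conditional density of $S$ is proportional to

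$$
s^{n_{\mathcal S}-1}(\Lambda-s)^{n_{\mathcal C}-1}\prod_if\{r_i(s)+\mathbf x_i^T\boldsymbol\delta\mid\mathbf x_i\}, \tag{S.5}
$$

where $n_{\mathcal S}$ and $n_{\mathcal C}$ count the nonzero spacings. At most $p$ spacings are zero.

Only $O(M)$ residuals move, each at speed at most one. Near $\Phi$, the logarithmic derivative of the product in (S.5) is thus $O(M\sqrt{\log n})=o(M\eta/\lambda)$. The perturbations below start in $\mathcal G$ and act within $O(\lambda)$ of $\Phi$. By Lemma 4(a), they leave $V$ unchanged. We also use that a weight decreases at rate at least $n/a$ while the distance of its pair lies in $(\lambda,a\lambda)$.

*Step 3: nearby competitors.* Let $E_j$ be the event that $\mathcal G$ holds, $j$ minimizes $W$ over $V$, and $W_l\le W_j+3L$ for some other $l\in V$. Let $F_j$ be the event that $j$ is the unique minimizer. Whenever subjects $j$ and $j+1$ have equal values in the vector defining the weights,

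$$
W_{j+1}-2W_j+W_{j-1}=-2n\lambda. \tag{S.6}
$$

Hence spacing $j$ is nonzero on $E_j$.

Take $\mathcal S=\{j\}$ and $\mathcal C=\{j+L+1,\ldots,j+2L\}$. Starting in $E_j$, increase $S$ by at most $h=\lambda/M$. The logarithmic derivative of (S.5) is at least $-CM/\lambda$, so the density falls by at most a constant factor.

Consider $W_l-W_j$ for $l\in V\setminus\{j\}$. Pairs spanning both indices cancel. Pairs spanning $l$ but not $j$ are not stretched, so their weights do not decrease. A pair that spans $j$ either has weight zero throughout, or avoids $\mathcal C$ and is stretched at unit speed. If $l>j$, at least $cM$ pairs $(i,j+1)$ with $i\le j$ have distance in $(\lambda,a\lambda)$ throughout, by (S.3). If $l<j$, the same holds for the pairs $(j,i)$ with $i>j$.

Thus every difference $W_l-W_j$ increases at rate at least $cnM$. An increase in $S$ of more than $d=C/n$ leads into $F_j\setminus E_j$. Since $d/h=O(v)$ and the events $F_j$ are disjoint, Lemma 5 gives

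$$
P\Big(\bigcup_jE_j\Big)\le Cv\sum_jP(F_j)\le Cv=o(1).
$$

This excludes all competitors with $|l-j^*|\le3L$.

*Step 4: distant competitors.* Divide the indices into consecutive blocks $B_b$ of size $L$. Let $m_b$ be the minimum of $W$ over $B_b\cap V$. Let $m_b'$ be its minimum over the indices of $V$ in blocks $B_{b'}$ with $|b'-b|\ge3$. An empty minimum is infinite. Define

$$
E_b'=\mathcal G\cap\{m_b=\min_VW,\ m_b'\le m_b+D_1\},\qquad F_b'=\{m_b<m_b'\}.
$$

At most three of the events $F_b'$ occur together.

Take $\mathcal S=B_{b-1}\cup B_b\cup B_{b+1}$, and let $\mathcal C$ consist of the next three blocks. Starting in $E_b'$, increase $S$ by at most $h=\lambda/(M\eta)=\lambda\eta/\log n$. Both runs keep length $\lambda\{3L/M+O(\eta)\}$. The leading terms in the logarithmic derivative of (S.5) cancel, and that derivative is $O(M\eta/\lambda)$. The density again changes by at most a constant factor.

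Each of the blocks $B_{b-2},\ldots,B_{b+4}$ remains longer than $a\lambda$. A pair of positive weight that spans an index in $B_b$ therefore spans only spacings of $\mathcal S$. For each index in $B_b$, at least $cM^2$ spanning pairs have distance in $(\lambda,a\lambda)$ throughout, and they are stretched at speed at least $c$. Hence $m_b$ decreases at rate at least $cnM^2$.

A pair of positive weight that spans an index entering $m_b'$ spans no spacing of $\mathcal S$. Hence $m_b'$ does not decrease. An increase in $S$ of more than $d=CD_1/(nM^2)$ leads into $F_b'\setminus E_b'$. By Lemma 5,

$$
P\Big(\bigcup_bE_b'\Big)\le\frac{Cd}h\le\frac{Cq\eta^{3/2}}{\lambda M}=\frac{C(\log n)^{3/4}}\Gamma=o(1).
$$

This excludes the competitors with $3L<|l-j^*|\le D_1$. All bounds are uniform in the conditioning variables, which proves the lemma. ∎

We now work on $\mathcal G$ and assume the conclusion of Lemma 6 in every valley. The $K-1$ minimizing cuts define a partition $\widehat G_1,\ldots,\widehat G_K$.

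*Stable sets near the intercepts.* Since $q_k\ge v_k$ and $\max(1,x^{4/11})\ge x^{1/3}$, we have $\lambda_k^-\ge n^{-2/3}v_k^{-1/3}$. Hence $(n\lambda)^3/n\to\infty$.

Let $A$ be stable for the first-step weights, so that $W(A)\le n$. Intersect $[\alpha_k-T-2,\alpha_k+T+2]$ with $[r_m,r_{n-m+1}]$, and divide the result into cells with lengths in $[\lambda/4,\lambda/2]$. Each cell contains at least $cn\lambda$ of the values $\mu_i^{(0)}$. Weights within a cell or between adjacent cells are at least $cn\lambda$.

The bound $W(A)\le n$ implies that, in each cell, the smaller of $A$ and its complement has $O\{n/(n\lambda)^2\}=o(n\lambda)$ members. It also implies that adjacent cells have the same majority side. Suppose that a minority subject has $|\mu_i^{(0)}-\alpha_k|\le T+1$. Its total weight to the majority is at least $c(n\lambda)^2$, and its total weight to its own side is $o\{(n\lambda)^2\}$. Moving it lowers the cut by more than one, contrary to stability. So $1_A$ is constant on each *core* $\{i:|\mu_i^{(0)}-\alpha_k|\le T+1\}$.

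*Stable sets in the valleys.* Write $V=\{j_0,\ldots,j_1\}$, $U=\{j_0+1,\ldots,j_1\}$ and $A_*=\{1,\ldots,j^*\}$. All positive weights leaving $U$ end in the two adjacent cores.

Suppose that $1_A$ differs on these cores. After taking complements, assume that $A$ contains the left one. If $A\cap U\ne A_*\cap U$, Lemma 2(b) shows that replacing the former by the latter lowers the cut by more than the number of changes. Hence the two sets are equal.

Suppose instead that $1_A$ agrees on the cores, and assume that $A$ contains neither. Put $A'=A\cap U$. Then $W(A)=W(A\setminus U)+W(A')$, so stability gives $W(A')\le|A'|$. If $A'$ is nonempty, Lemma 2(b) gives

$$
W(A_*)+|A'|<W(A_*\triangle A')\le W(A_*)+W(A'),
$$

a contradiction. Every stable set is thus a union of the sets $\widehat G_k$. By Lemma 2(a), $\boldsymbol\mu^{(1)}$ is constant on each $\widehat G_k$.

*Misclassification.* Since $f(r_{j^*})\le2v$, the density bounds in the proof of Lemma 4 locate the $k$th cut. Its distance from both adjacent intercepts is at least $c\Delta_k$ for Student errors, and at least $\{1/2-o(1)\}\Delta_k$ for normal errors. A misclassified subject has $|\varepsilon_i|$ at least one of these bounds minus a constant. That event has probability $o(1)$, and at most $n^{o(1)}\max_kq_k$. Markov's inequality proves both claims about misclassification.

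*Estimation and termination.* Restrict (2.1) to intercepts $\alpha_k+u_k$ on $\widehat G_k$ and slope $\boldsymbol\beta+\mathbf d$. Subtract its value at zero and divide by $n$. There are $o_p(n)$ misclassified subjects, and the total weight between groups is $o(n)$. The resulting convex function therefore converges pointwise in probability to

$$
\sum_k\pi_kE\big(|\varepsilon-u_k-\mathbf x^T\mathbf d|-|\varepsilon|\big),
$$

which is uniquely minimized at zero. By the convexity lemma, all first-step minimizers are consistent. In particular, their $K$ intercepts are more than $a\lambda$ apart with probability tending to one.

The second-step weights are then $n\lambda>1$ within groups and zero between groups. If a set divides a group into parts of sizes $1\le l\le l'$, moving the smaller part lowers the cut by $n\lambda ll'>l$. Such a set is not stable. The second iterate is therefore an unpenalized fit on the same partition. The preceding argument shows that all such fits are consistent, so they reproduce the same weights. This proves Theorem 1. ∎

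### S4. Proof of Theorem 2

Here $p=0$, the $r_i$ are the distinct ordered responses, and $P(\mathcal G)\to1$. Consider one step of (2.2). Call $j$ a *break* if $\mu_j<\mu_{j+1}$. The breaks are exactly the values of $\psi$ in $\{1,\ldots,n-1\}$. We need three facts.

**(F1)** *A break $j$ satisfies $\psi(j)=j$. Hence $W_j\le W_l+|l-j|$ for all $l$, and $\mu_j\le r_j<r_{j+1}\le\mu_{j+1}$.*

Indeed, let $j=\psi(i)$ and suppose that $W_l+|l-j|\le W_j$. The triangle inequality makes $l$ a minimizer for $i$. So equality holds and $l\ge j$.

**(F2)** *If $n\lambda>1$, subjects with equal fitted values are never separated again.*

This follows because (S.6) contradicts (F1) at $l=j\pm1$.

**(F3)** *If $W_j=0$, then $j$ is a break. If the group on its right is $\{j+1,\ldots,j'\}$, then $\mu_{j+1}>r_i$ for $j\le i<(j+j')/2$. If the group on its left is $\{j'+1,\ldots,j\}$, then $\mu_j\le r_i$ for $(j+j')/2<i\le j$.*

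Indeed, $\psi(j)=j$. For the stated $i$, the index $j$ is the unique nearest value of $\psi$ and has zero cut weight. Hence $\psi(i)=j$, and (2.2) applies.

*Proof of (i).* First let $\lambda=C_0\lambda_k^+$. Then $\rho\asymp C_0^3$, and $\eta\to0$ by C4. For large $C_0$, the left side of (S.4) exceeds $n$ whenever $r_j\in[\alpha_k-T,\alpha_{k+1}+T]$. Winsorizing, or increasing $\lambda$, can only increase the weights. By (F1) with $l=0$, none of these indices is a first-step break.

All responses in this interval thus share one fitted value, and (F2) preserves the equality. With probability tending to one, they include more than half of each of the two subgroups. If the condition holds for all $k$, the intervals cover $[r_m,r_{n-m+1}]$, and (F2) excludes the remaining breaks.

*Proof of (ii).* Put $c_1=\xi/(20a)$. By passing to subsequences, it suffices to treat two cases.

*Case 1: $M\le c_1\log n$.* Divide the interval $|s-z|\le\ell/\log n$, on which $v\le f\le2v$, into cells of length $2ac_1\log n/(nv)\ge2a\lambda$. By C4 there are at least $n^{0.9\xi}$ cells. Each is empty with probability at least $n^{-\xi/4}$.

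Form $\lfloor n^{\xi/4}\rfloor$ disjoint runs, each of at least $n^{0.6\xi}$ cells. The events that different cells are empty are negatively correlated. By Chebyshev's inequality, a given run has no empty cell with probability at most $n^{-0.35\xi}$. With probability tending to one, every run thus contains an empty cell and, by (S.2), an observation.

There are then at least $cn^{\xi/4}$ spacings longer than $a\lambda$ inside $I_k$. Each has $W_j=0$ in the first step. By (F3) and (F1), the fitted gap at $j$ again exceeds $a\lambda$, and by induction it always does.

*Case 2: $M>c_1\log n$.* Now $n\lambda\to\infty$, $\rho\le Cc_0^3$ and $\Gamma\le n^{-2\zeta}$. We show that the first step creates many groups that are too wide for later steps to join. Work on $\mathcal G$, and let

$$
Z=\{s:|s-z|\le\ell M^{-1/4}/\log n\}.
$$

By Lemma 4(e), $f=v\{1+o(M^{-1/2})\}$ on $Z$. By (S.4),

$$
W_j\le\kappa n\rho+Cn\rho\eta\quad(r_j\in Z),\qquad W_l\ge\kappa n\rho-Cn\rho\eta\quad(l\in V).
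$$

Here $\rho\eta=\Gamma qM^{-1/4}\sqrt{\log n}=o(1)$. By Lemma 4(a), an index with $r_j\in Z$ is at least $cn$ from both ends of $V$. Since $|\psi(j)-j|\le W_j$, a small $c_0$ ensures $\psi(j)\in V$. Therefore

$$
|\psi(j)-j|\le W_j-W_{\psi(j)}\le D_2:=Cn\rho\eta\qquad(r_j\in Z). \tag{S.7}
$$

We have $D_2\ge cM$, and the expected number of responses in $Z$ is at least

$$
\frac{cD_2}{\Gamma(\log n)^{3/2}}\ge n^{3\zeta/2}D_2 .
$$

Divide $Z$ into $\lfloor n^\zeta\rfloor$ equal parts. Each half of each part has length at least $cn^{\zeta/2}\lambda$ and contains at least $cn^{\zeta/2}D_2$ responses.

Let $s$ be the midpoint of a part, and put

$$
Y(u)=M^{-1/2}\{N([s,s+u\lambda])-Mu\}.
$$

We have $M\to\infty$, $M/n\to0$ and $f/v=1+o(M^{-1/2})$ on $Z$. By Donsker's theorem for the local empirical process, $Y$ converges weakly to standard Brownian motion on compact intervals, along any sequence of parts.

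Fix constants $H$ and $A_0$. On each interval $[iA_0,(i+1)A_0]$, the increment process of Brownian motion stays strictly within one of $u\mapsto-H\min(u,3a)$ with the same positive probability. These events are independent. Hence, with probability tending to one uniformly over the parts, $Y$ has this behavior on some such interval with $i\le\log n$. By Markov's inequality, it does so in at least half of the parts with probability tending to one.

Move the origin to the beginning of such an interval. Put $\Omega(u)=\int_u^\infty\omega$, so that $\int_0^\infty\Omega=\kappa$. If $r_j$ has rescaled position $u_0\in[a,A_0-a]$, expanding the counting measure as $M\,du+M^{1/2}dY$ gives

$$
\frac{W_j}{n\lambda}=\kappa M^2+M^{3/2}\int\Omega(|u-u_0|)\,dY(u)+O(M).
$$

The integral is $-2\kappa H+O(1)$ for $u_0\in[a,2a]$, and is $O(1)$ for $u_0\in[4a,A_0-a]$. These two $O(1)$ bounds depend only on $\omega$. For large $H$, each cut in the second range therefore exceeds a cut in the first range by at least $n\lambda M^{3/2}$. Their indices differ by at most $2A_0M$, so (F1) excludes breaks in the second range.

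The first iterate thus has a group with at least $(A_0-5a-1)M$ members, whose responses have range at least $(A_0-5a-1)\lambda$. By (S.7), the breaks at both ends of this group lie in the same part of $Z$. By (S.3), at most $C_2M$ responses lie within $a\lambda$ of any point of $Z$, where $C_2$ does not depend on $A_0$. Choose $A_0$ so that

$$
A_0-5a-1>\max(2a,\ 2C_2+1).
$$

By (F1), the fitted values of the two neighboring groups differ by more than $2a\lambda$. At one end $j$ of our group, the fitted gap therefore exceeds $a\lambda$.

This gap is permanent. Suppose that it exceeds $a\lambda$ after some step, and that an adjacent group has at least $(2C_2+1)M$ members. In the next step $W_j=0$, so $j$ remains a break. By (F2), the adjacent group does not shrink. By (F3) and the definition of $C_2$, its fitted value is more than $a\lambda$ from $r_j$, on its own side. By (F1), the fitted gap at $j$ again exceeds $a\lambda$.

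At least half of the $\lfloor n^\zeta\rfloor$ parts thus contain a break at every iteration. The two cases prove (ii) for any $\zeta'<\min(\zeta,\xi/4)$. ∎

## References

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics* **9**, 323–375.

Chan, T. F. and Esedoḡlu, S. (2005). Aspects of total variation regularized $L^1$ function approximation. *SIAM Journal on Applied Mathematics* **65**, 1817–1837.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *The Annals of Probability* **47**, 2140–2171.

Chiquet, J., Gutierrez, P. and Rigaill, G. (2017). Fast tree inference with weighted fusion penalties. *Journal of Computational and Graphical Statistics* **26**, 205–216.

Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* **96**, 1348–1360.

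Fan, J., Xue, L. and Zou, H. (2014). Strong oracle optimality of folded concave penalized estimation. *The Annals of Statistics* **42**, 819–849.

García Trillos, N., Slepčev, D., von Brecht, J., Laurent, T. and Bresson, X. (2016). Consistency of Cheeger and ratio graph cuts. *Journal of Machine Learning Research* **17**, 1–46.

Jaeckel, L. A. (1972). Estimating regression coefficients by minimizing the dispersion of the residuals. *The Annals of Mathematical Statistics* **43**, 1449–1458.

Ma, S. and Huang, J. (2017). A concave pairwise fusion approach to subgroup analysis. *Journal of the American Statistical Association* **112**, 410–423.

Müller, T. and Penrose, M. D. (2020). Optimal Cheeger cuts and bisections of random geometric graphs. *The Annals of Applied Probability* **30**, 1458–1483.

Mulmuley, K., Vazirani, U. V. and Vazirani, V. V. (1987). Matching is as easy as matrix inversion. *Combinatorica* **7**, 105–113.

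Pollard, D. (1991). Asymptotics for least absolute deviation regression estimators. *Econometric Theory* **7**, 186–199.

Radchenko, P. and Mukherjee, G. (2017). Convex clustering via $\ell_1$ fusion penalization. *Journal of the Royal Statistical Society: Series B* **79**, 1527–1546.

Xu, Z., Li, D. and Zheng, Z. (2026). Robust subgroup analysis for heterogeneous censored data. arXiv:2607.11389.

Zhang, C. H. (2010). Nearly unbiased variable selection under minimax concave penalty. *The Annals of Statistics* **38**, 894–942.

Zhang, Y., Wang, H. J. and Zhu, Z. (2019). Robust subgroup identification. *Statistica Sinica* **29**, 1873–1889.

Zou, H. and Li, R. (2008). One-step sparse estimates in nonconcave penalized likelihood models. *The Annals of Statistics* **36**, 1509–1533.
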